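# Shifted Objectives: Proving Convergence of Partially Synchronized Local SGD with the Serial SGD Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Local SGD with partial synchronization averages different layers of a model at different iterations, so that communication can run behind computation. The main theorem of the DreamDDP paper of Tang et al. shows that this method keeps the rate of synchronous SGD on smooth, strongly convex objectives. The existing analyses treat the workers' mean gradient as an inexact gradient of the objective, and most of their work goes into controlling that error.

We give a proof in which this error never arises. The mean gradient is the exact gradient of an average of translates of the objective, so the one-step argument for serial SGD applies directly. The resulting proof (1) fits on a page and imports no lemma; (2) improves all three constants of the theorem; and (3) needs no condition linking the step size to the condition number. A separate short argument removes the bounded-gradient assumption.

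## 1 Introduction

When a large model is trained across slow links, exchanging parameters can take longer than computing gradients. Local SGD (LSGD) [2] lowers this cost by letting $K$ workers take $H$ steps between averages. Partial synchronization [1, 3] staggers the averages of the individual layers, and DreamDDP [1] uses this freedom to overlap communication with backpropagation. Its convergence guarantee, [1, Theorem 1], extends Stich's bound for full synchronization [2, Theorem 2.2] to staggered schedules.

However, the proof is considerably more involved than that of serial SGD. The mean model moves along gradients computed at $K$ other points, and a chain of inequalities is needed to relate those gradients to the mean. The appendix of [1] states the outcome of this chain without derivation, and it uses a summation lemma without proof. The missing steps are in [2, 10].

In this work, we change the function to which the analysis is applied. Firstly, we freeze each worker's offset from the mean and average the corresponding translates of the objective. The mean model takes an exact SGD step on this **shifted objective**. Secondly, we analyze that step with the two inequalities that define smoothness and strong convexity. Thirdly, we observe that the workers' disagreement enters through a single number, the value of the shifted objective at the true minimizer.

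This gives the following results.

- We prove [1, Theorem 1] in full, with a weaker hypothesis and with its constants reduced by factors of 2, 2 and 4 (Theorem 1).
- The same proof bounds the average loss of the individual workers, which is at least the loss of the averaged model.
- As a supplement, we show that [1, Theorem 1] stays true when the gradient bound $G$ is dropped and $G$ is replaced by the noise level $\sigma$ (Theorem 3).

## 2 Partially Synchronized Training

This section fixes the setting of [1] and identifies what makes the usual proof long.

### 2.1 Objective and Stochastic Gradients

The objective $f:\mathbb R^d\to\mathbb R$ is $\beta$-smooth and $\mu$-strongly convex with $\mu>0$. Thus, for all $x,y$,

$$
\frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac\beta2\|y-x\|^2. \tag{1}
$$

Let $w^*$ be the minimizer, $f^*=f(w^*)$ and $\kappa=\beta/\mu$.

At iteration $r=0,\dots,R-1$, worker $k$ holds a model $w_r^k$ and draws a stochastic gradient $g_r^k=\nabla f(w_r^k;\xi_r^k)$. Write $\mathbb E_r$ for expectation given the earlier iterations. Given those iterations, the $K$ draws are independent, with

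$$
\mathbb E_r\,g_r^k=\nabla f(w_r^k),\qquad \mathbb E_r\|g_r^k-\nabla f(w_r^k)\|^2\le\sigma^2. \tag{2}
$$

The bounded-gradient assumption is that, along the iterates,

$$
\mathbb E\|g_r^k\|^2\le G^2. \tag{3}
$$

### 2.2 Local SGD with Partial Synchronization

The coordinates are split into layers, and a superscript $l$ selects layer $l$.

**Definition 1 (Partial Synchronization [1]).** All workers start at the same point $w_0$. Each layer has a phase $H_l\in\{1,\dots,H\}$ and is updated by

$$
w_{r+1}^{k,l}=
\begin{cases}
\frac1K\sum_{m=1}^K\big(w_r^{m,l}-\eta_r g_r^{m,l}\big), & r+1\equiv H_l \pmod H,\\[2pt]
w_r^{k,l}-\eta_r g_r^{k,l}, & \text{otherwise.}
\end{cases} \tag{4}
$$

Let $\bar w_r$, $g_r$ and $\bar g_r$ be the means over $k$ of $w_r^k$, $g_r^k$ and $\nabla f(w_r^k)$. Averaging a layer preserves its mean, and the workers' noises are independent. Hence

$$
\bar w_{r+1}=\bar w_r-\eta_r g_r,\qquad \mathbb E_r\,g_r=\bar g_r,\qquad \mathbb E_r\|g_r-\bar g_r\|^2\le\frac{\sigma^2}{K}. \tag{5}
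$$

For vectors $z^1,\dots,z^K$ with mean $\bar z$, put

$$
\operatorname{Var}_k(z^k)=\frac1K\sum_k\|z^k-\bar z\|^2=\frac1K\sum_k\|z^k\|^2-\|\bar z\|^2 .
$$

The model divergence is $\Gamma_r=\operatorname{Var}_k(w_r^k)$.

### 2.3 Challenges of Simplifying the Analysis

Expanding $\|\bar w_r-\eta_r\bar g_r-w^*\|^2$ produces an inner product and a squared norm.

**Challenge 1: How to bound the inner product?** Strong convexity controls $\langle\nabla f(\bar w_r),\bar w_r-w^*\rangle$, but in general $\bar g_r\ne\nabla f(\bar w_r)$. The proofs in [2, 4] split $\bar w_r-w^*$ at each worker's model and estimate the resulting cross terms.

**Challenge 2: How to bound the squared norm?** Simply replacing $\|\bar g_r\|^2$ by $G^2$ would lose the factor $1/K$ in the leading term. The norm must be charged to the loss, which again requires passing between the workers and their mean.

## 3 Proof Design

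One definition removes both challenges (Section 3.1). Section 3.2 is a supplement and plays no part in the proof of Theorem 1.

### 3.1 Shifted Objective: Exact Gradients for the Mean Model

**Definition 2 (Shifted Objective).** Given the models at iteration $r$, let

$$
F_r(y)=\frac1K\sum_{k=1}^K f\big(y+w_r^k-\bar w_r\big)-f^* . \tag{6}
$$

This is the average excess loss that the workers would have if they were all moved by the same vector so that their mean became $y$. It has three properties.

**Property 1 (Same Curvature).** $F_r$ is nonnegative and satisfies (1). Indeed $f\ge f^*$, and (1) is preserved by translating, averaging and subtracting a constant.

**Property 2 (Exact Gradient).** Evaluating (6) and its gradient at $y=\bar w_r$ gives

$$
F_r(\bar w_r)=\frac1K\sum_k f(w_r^k)-f^*,\qquad \nabla F_r(\bar w_r)=\bar g_r .
$$

**Property 3 (Small Value at the Minimizer).** $F_r(w^*)\le\frac\beta2\Gamma_r$. Indeed, (1) at $x=w^*$ gives $f(w^*+z)-f^*\le\frac\beta2\|z\|^2$ for every $z$.

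**Example 1 (Quadratic Objective).** The offsets $w_r^k-\bar w_r$ sum to zero. For quadratic $f$, therefore, $F_r$ differs from $f$ by a constant. This recovers the known fact that the mean model then runs SGD on $f$ itself [6].

By (5) and Property 2, for every $f$ the mean model takes an unbiased SGD step on $F_r$. This leads to the main result.

**Theorem 1.** *Assume (1), (2) and (3). Run (4) with $\eta_r=\frac{4}{\mu(a+r)}$, where $a\ge H$. Put*

$$
p_r=(a+r)^2,\qquad S_R=\sum_{r=0}^{R-1}p_r,\qquad \hat w_R=\frac1{KS_R}\sum_{k=1}^K\sum_{r=0}^{R-1}p_rw_r^k .
$$

*Then*

$$
\begin{aligned}
\mathbb Ef(\hat w_R)-f^*
&\le\frac1{KS_R}\sum_{k=1}^K\sum_{r=0}^{R-1}p_r\big(\mathbb Ef(w_r^k)-f^*\big)\\
&\le\frac{\mu a^3}{4S_R}\|w_0-w^*\|^2+\frac{2R(R+2a)}{\mu KS_R}\sigma^2+\frac{64R}{\mu^2S_R}G^2H^2\beta .
\end{aligned} \tag{7}
$$

**Proof Sketch.** Apply each side of (1) to $F_r$ once and add. This gives the recursion of serial SGD with an extra term $2\eta_rF_r(w^*)$. Every layer was common to all workers fewer than $H$ steps ago, so Property 3 makes this term $O(\beta H^2G^2\eta_r^3)$ in expectation. The weighted recursion then telescopes. Appendix A gives every step.

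**Corollary 2.** *In the setting of Theorem 1,*

$$
\mathbb Ef(\hat w_R)-f^*\le\Big(\frac{6}{\mu KR}+\frac{12a}{\mu KR^2}\Big)\sigma^2+\Big(\frac{192\kappa H^2}{\mu R^2}+\frac{3a^3}{4\mu R^3}\Big)G^2 .
$$

This follows from (7), since $S_R\ge\sum_{j=1}^Rj^2\ge R^3/3$ and $\mu\|w_0-w^*\|\le\|\nabla f(w_0)\|\le G$.

**Remark.** Theorem 1 of [1] bounds $\mathbb Ef(\hat w_R)-f^*$ by the last line of (7) with constants $\frac12,4,256$ in place of $\frac14,2,64$. It assumes $a>\max\{16\kappa,H\}$, so it follows from our Theorem 1. That statement prints $\kappa=L/\mu$, with $L$ the number of layers, where $\beta/\mu$ is evidently meant. Our hypothesis does not involve $\kappa$, so both readings are covered. Taking $a=\max\{16\kappa,H\}$ in Corollary 2 gives [1, Corollary 2].

### 3.2 Removing the Gradient Bound

A strongly convex function has unbounded gradients on $\mathbb R^d$, so (3) is an assumption on the trajectory. For the step sizes used in [1], with $\kappa=\beta/\mu$, it is unnecessary.

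**Theorem 3.** *Assume only (1) and (2), and let $a\ge\max\{8\kappa,H\}$. Then (7) holds with $2\sigma^2$ in place of $G^2$.*

**Proof Sketch.** The divergence is driven by differences between the workers' gradients. Differences between their true gradients pull the workers together, so the total size of these differences is paid for by the injected noise. Appendix B gives the details.

## 4 Comparative Studies

The proofs compared here share three stages: a one-step inequality, a divergence bound and a weighted sum. The last two take a few lines each, and we keep the known arguments for them. The simplification is in the first stage.

Table 1 compares our first stage with the two shortest earlier versions that we know. The second of these is written for full synchronization, but it applies equally to (4).

**Table 1.** Estimates used to obtain the one-step inequality.

| Proof | Inner product | Squared norm | Remaining step |
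|---|---|---|---|
| Stich [2], followed by [1] | Split at each worker; strong convexity; Young's inequality; gradient norm bounded by loss | Jensen; gradient norm bounded by loss | Jensen, to move losses and distances to the mean |
| Khaled et al. [4, 5] | Split at each worker; strong convexity; smoothness | Split at $\nabla f(\bar w_r)$; Young's inequality; Jensen; Lipschitz gradient; gradient norm bounded by loss | Jensen, to move distances to the mean |
| This paper | Left side of (1) | Right side of (1) | Property 3 |

Our argument has no splitting and no cross term between a gradient and a worker's offset. It never compares the loss or gradient at a worker with that at the mean. The earlier proofs close this stage with the condition $\eta_r\le\frac1{4\beta}$. Ours closes it with either assumption (3) (Appendix A) or the condition $\eta_r\le\frac1{2\beta}$ (Appendix B).

## 5 Related Works

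**Analysis of LSGD.** We take the use of the mean model from Stich [2], who builds on perturbed iterate analysis [8]. Later analyses [4, 5, 6, 7] follow the same outline. Lemma 4 is Stich's divergence bound in the layer-wise form of [1], with centered gradients as in [4]. The weighted telescoping is due to [9, 10]. Under full synchronization, [5, 6] remove (3) by showing that gradient steps contract the workers' differences. Lemma 5 adapts that idea to schedules in which the whole model may never be averaged at once.

**Smoothed Objectives.** The closest precedent for Definition 2 is the work of Zhu et al. [11] on generalization. They show that, up to third-order terms, the mean of decentralized SGD follows the gradient of a Gaussian smoothing of the loss, whose covariance is that of the workers' offsets. Kleinberg et al. [12] view serial SGD as descent on a convolved objective. We smooth with the offsets themselves, which makes the identity exact, and we know of no earlier convergence proof for LSGD built on it. Once $F_r$ is defined, our calculation is the familiar one for online gradient descent with strongly convex losses [13] and with nonnegative smooth losses [14].

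**Partial Averaging.** Lee et al. [3] study cyclic averaging of parameter blocks for nonconvex objectives. They do not assume (3), but they use step sizes of order at most $1/(\beta H)$. Maziane et al. [15] analyze sparse averaging with delays, also in the nonconvex setting.

## 6 Limitations

**Common Convex Objective.** As in [1], all workers sample from one strongly convex objective. Property 3 uses their common minimizer, so heterogeneous data would introduce a further term.

**Dependence on the Period.** The last term of (7) is quadratic in $H$, as in [1]. Linear dependence is known under full synchronization [5, 6]. We do not settle whether it holds for (4) with these step sizes.

**Large Initial Steps.** Theorem 1 allows $a$ to be much smaller than $\kappa$, but the smallest valid $G$ in (3) may then be very large.

## 7 Conclusion

Under partial synchronization, the mean model performs exact SGD on a shifted objective with the same curvature bounds as the original. This reduces the convergence theorem of DreamDDP to the serial SGD calculation and a short bound on the workers' offsets. The reduction also gives smaller constants under a weaker hypothesis.

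## Appendix

Translate coordinates so that $w^*=0$. All expectations below are finite, by induction on $r$, because $\nabla f$ is Lipschitz and the noise has finite variance.

### A. Proof of Theorem 1

**Lemma 4 (Size of the offsets).** *Let $a\ge H$ and $J_r=\{j\ge0: r-H<j<r\}$. Then*

$$
\Gamma_r\le4(H-1)\,\eta_r^2\sum_{j\in J_r}\operatorname{Var}_k(g_j^k). \tag{8}
$$

*In particular, (3) implies $\mathbb E\Gamma_r\le4(H-1)^2\eta_r^2G^2$.*

*Proof of Lemma 4.* Fix a layer $l$. Let $s\le r$ be the last time at which it was set to a common value, by averaging or by initialization. Then $s>r-H$, and Cauchy–Schwarz gives

$$
\|w_r^{k,l}-\bar w_r^l\|^2=\Big\|\sum_{j=s}^{r-1}\eta_j(g_j^{k,l}-g_j^l)\Big\|^2\le(H-1)\sum_{j\in J_r}\eta_j^2\|g_j^{k,l}-g_j^l\|^2 .
$$

For $j\in J_r$ we have $a+r\le a+j+H\le2(a+j)$, so $\eta_j\le2\eta_r$. Summing over $l$ and averaging over $k$ gives (8). Finally, $|J_r|\le H-1$, and (3) gives $\mathbb E\operatorname{Var}_k(g_j^k)\le G^2$. ∎

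*Proof of Theorem 1.* Fix $r$ and write $x=\bar w_r$, $\eta=\eta_r$ and $v=\bar g_r=\nabla F_r(x)$. By Property 1 we may apply (1) to $F_r$. The left side at $y=0$ gives

$$
-\langle v,x\rangle\le F_r(0)-F_r(x)-\frac\mu2\|x\|^2. \tag{9}
$$

The right side at $y=x-\eta v$, together with $F_r(y)\ge0$, gives

$$
\eta\|v\|^2\le F_r(x)+\frac\beta2\eta^2\|v\|^2. \tag{10}
$$

Add $2\eta$ times (9) to $\eta$ times (10), add $\|x\|^2$ to both sides, and use Property 3:

$$
\|x-\eta v\|^2\le(1-\mu\eta)\|x\|^2-\eta F_r(x)+\beta\eta\Big(\Gamma_r+\frac12\eta^2\|v\|^2\Big). \tag{11}
$$

By (3) and Jensen's inequality, $\mathbb E\|v\|^2\le G^2$. By Lemma 4, the last bracket therefore has expectation at most $\big(4(H-1)^2+\frac12\big)\eta^2G^2\le4H^2\eta^2G^2$.

Put $D_r=\mathbb E\|\bar w_r\|^2$ and $e_r=\mathbb EF_r(\bar w_r)$. By (5), $D_{r+1}\le\mathbb E\|x-\eta v\|^2+\eta^2\sigma^2/K$. Hence

$$
\eta_re_r\le(1-\mu\eta_r)D_r-D_{r+1}+\frac{\eta_r^2\sigma^2}{K}+4\beta H^2G^2\eta_r^3 . \tag{12}
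$$

Let $t=a+r\ge1$, and multiply (12) by $p_r/\eta_r=\mu t^3/4$. Since $t^3(1-\mu\eta_r)=t^3-4t^2\le(t-1)^3$, we get

$$
p_re_r\le\frac\mu4\Big((t-1)^3D_r-t^3D_{r+1}\Big)+\frac{4t\sigma^2}{\mu K}+\frac{64\beta H^2G^2}{\mu^2}.
$$

Sum over $r=0,\dots,R-1$. The bracket telescopes to at most $a^3D_0$, and $\sum_r(a+r)\le R(R+2a)/2$. Thus

$$
\sum_{r=0}^{R-1}p_re_r\le\frac{\mu a^3}{4}D_0+\frac{2R(R+2a)}{\mu K}\sigma^2+\frac{64R}{\mu^2}G^2H^2\beta .
$$

By Property 2, dividing by $S_R$ gives the second inequality of (7). The first is the convexity of $f$. ∎

### B. Proof of Theorem 3

Here $a\ge8\kappa$, so $\eta_r\le\frac1{2\beta}$. We use one textbook fact, co-coercivity [16, Theorem 2.1.5]: a convex $\beta$-smooth function on $\mathbb R^d$ satisfies

$$
\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\frac1\beta\|\nabla f(x)-\nabla f(y)\|^2\quad\text{for all }x,y .
$$

**Lemma 5 (Total spread of the gradients).** *Under the hypotheses of Theorem 3,*

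$$
\sum_{r=0}^{R-1}\mathbb E\operatorname{Var}_k(g_r^k)\le2R\sigma^2 .
$$

*Proof of Lemma 5.* For two workers $k$ and $m$, let $u=w_r^k-w_r^m$ and $q=\nabla f(w_r^k)-\nabla f(w_r^m)$. Applying the left side of (1) in both orders gives $\langle q,u\rangle\ge\mu\|u\|^2$. Co-coercivity gives $\langle q,u\rangle\ge2\eta_r\|q\|^2$. Using each bound once,

$$
\|u-\eta_rq\|^2\le(1-\mu\eta_r)\|u\|^2-\eta_r^2\|q\|^2 .
$$

Let $V_r=\operatorname{Var}_k(\nabla f(w_r^k))$. Since $\operatorname{Var}_k(z^k)=\frac1{2K^2}\sum_{k,m}\|z^k-z^m\|^2$, summing over pairs gives

$$
\operatorname{Var}_k\big(w_r^k-\eta_r\nabla f(w_r^k)\big)\le(1-\mu\eta_r)\Gamma_r-\eta_r^2V_r .
$$

By (2), replacing $\nabla f(w_r^k)$ with $g_r^k$ raises the expectation of the left side by at most $\eta_r^2\sigma^2$. Averaging a layer then sets that layer's share of the variance to zero and leaves the other shares unchanged. Hence

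$$
\mathbb E\Gamma_{r+1}\le(1-\mu\eta_r)\,\mathbb E\Gamma_r+\eta_r^2\big(\sigma^2-\mathbb EV_r\big).
$$

Divide by $\eta_r^2$. With $t=a+r$ and $t(t-4)\le(t-1)^2$, we obtain

$$
\mathbb EV_r\le\sigma^2+\frac{\mu^2}{16}\Big((t-1)^2\,\mathbb E\Gamma_r-t^2\,\mathbb E\Gamma_{r+1}\Big).
$$

Since $\Gamma_0=0$, summing gives $\sum_{r<R}\mathbb EV_r\le R\sigma^2$. Finally, (2) gives $\mathbb E\operatorname{Var}_k(g_r^k)\le\mathbb EV_r+\sigma^2$. ∎

*Proof of Theorem 3.* Keep the notation of Appendix A. The right side of (1) for $F_r$ at $y=x-v/\beta$, together with $F_r(y)\ge0$, gives $\|v\|^2\le2\beta F_r(x)$. Hence $\eta\|v\|^2\le F_r(x)$.

Using this in place of (10), we obtain (12) with last term $\beta\eta_r\mathbb E\Gamma_r$. The same summation then gives (7) with last term $\frac\beta{S_R}\sum_{r<R}p_r\mathbb E\Gamma_r$.

We have $p_r\eta_r^2=16/\mu^2$, and each index $j$ lies in at most $H-1$ of the sets $J_r$. So (8) and Lemma 5 give

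$$
\sum_{r=0}^{R-1}p_r\,\mathbb E\Gamma_r\le\frac{64(H-1)^2}{\mu^2}\sum_{j=0}^{R-1}\mathbb E\operatorname{Var}_k(g_j^k)\le\frac{64RH^2}{\mu^2}\cdot2\sigma^2 .
$$

This yields (7) with $2\sigma^2$ in place of $G^2$. ∎
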